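# Non-Monotone Submodular Maximization in Two MapReduce Rounds: Ratio 4/9 − ε for a Cardinality Constraint, with Nearly Matching Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a non-negative submodular function, not necessarily monotone, under a cardinality constraint $k$ in two MapReduce (MR) rounds. For fixed $\varepsilon>0$ and $k$ above a constant depending on $\varepsilon$, we obtain expected ratio $4/9-\varepsilon$. The best published two-round ratio we know of is about $0.232$. Our algorithm does not duplicate the data, uses $O(\log n)$ adaptive rounds and $O(n\log^2 n)$ queries, and sends $O(k\log^2 n)$ elements per machine.

We also bound every two-round algorithm that makes polynomially many value queries, each on elements held by the querying machine. The bounds apply to $\ell$ machines of capacity $\Psi$ when $\ell\Psi^2\le n^2/\log^3 n$ and $\log^3 n\le k\le\Psi$. If first-round queries have size at most $4k$, as ours do, then $4/9$ is optimal. With queries of any size, the ratio cannot exceed $0.4512$ for large $n$. Since $0.464$ is attainable sequentially, two rounds are strictly weaker than centralized computation for this problem.

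## 1 Introduction

Graph cuts, log-determinants and summarization objectives that penalize redundancy all have diminishing returns, yet adding an element can lower their value. For a set function $f$ on a ground set $\mathcal N$ of size $n$, write $\Delta(e\mid S)=f(S\cup\{e\})-f(S)$. The function is submodular if $\Delta(e\mid A)\ge\Delta(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. Given a value oracle for a non-negative submodular $f$, we want to approximate
$$\mathrm{OPT}=\max\{f(S):S\subseteq\mathcal N,\ |S|\le k\}.$$
Three issues arise when the data is distributed.

**Issue 1. Communication rounds** are expensive. The standard design uses two: every machine summarizes its data, and a primary machine chooses a solution from the summaries [4, 15]. For monotone functions, this design attains $1/2-\varepsilon$ with a shared sample [14] and $0.545-\varepsilon$ with duplicated data [15].

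**Issue 2. Non-monotone objectives** have fared much worse. The published two-round ratios are about $0.212$ [15] and $0.232$ [5]. Even with $O(1/\varepsilon)$ rounds, the ratio in [5] is $1/e-\varepsilon$. Meanwhile, the sequential ratio has risen to $0.401$ [6], then $4/9$ [2], and then $2\sqrt3-3\approx0.464$ [1]. With polynomially many queries it cannot exceed $8/17$ [12].

**Issue 3. Parallelism within a machine** requires low adaptivity. Dey, Chen and Kuhnle [10] combined low adaptivity with the MR model. Their algorithm T-DASH has ratio $3/8-\varepsilon$ and adaptivity $O(\log n)$ for monotone functions, at the price of data duplication. They name duplication as a limitation and non-monotone objectives as a possible extension. Their "single MR round" is what we count as two.

**Table 1:** Two-round algorithms. Factors depending on $\varepsilon$ are suppressed.

| Reference | Objective | Ratio | Adaptivity |
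|---|---|---|---|
| R-DASH [10] | monotone | $0.316-\varepsilon$ | $O(\log k\log n)$ |
| T-DASH [10] | monotone | $0.375-\varepsilon$ | $O(\log n)$ |
| Mirrokni and Zadimoghaddam [15] | general | $\approx0.212$ | $\Omega(k)$ |
| Barbosa et al. [5] | general | $\approx0.232$ | $\Omega(k)$ |
| **FilterDG** (Theorem 2) | general | $4/9-\varepsilon$ | $O(\log n)$ |

**Technical Challenges.** A machine must discard elements before it knows which valuable elements the other machines hold. The usual analysis bounds the discarded and retained parts of the optimum by two different solutions, and loses a large factor by choosing between them. We need one solution that accounts for both parts.

**Question.** *What is the best ratio attainable in two MR rounds without monotonicity, and can it be reached with logarithmic adaptivity and no duplication?*

**Contributions.**

- FilterDG attains $4/9-O(\varepsilon)$ for $k\ge\varepsilon^{-3}$, with $O(\log n)$ adaptivity, nearly linear query complexity and no duplication (Theorem 2). It does not need the consistency property on which [4, 5, 10] rely.
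- Under the query and memory bounds in the abstract, $4/9$ is optimal among algorithms whose first-round queries have size at most $4k$ (Theorem 3(a)). This includes every first round that evaluates only feasible sets.
- Under the same bounds, but with no limit on query size, no two-round algorithm exceeds $0.4512$ (Theorem 3(b)). This locates the two-round optimum within $0.007$ and separates it from the sequential optimum.

**Conventions.** Throughout, $k,\ell\le n$ and $1/\varepsilon\ge10$ is an integer. The notation $O(\varepsilon)$ hides an absolute constant, and $O_\varepsilon$ hides a factor polynomial in $1/\varepsilon$. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

A random set $R$ is *$q$-close* to a fixed set $A$ if each element lies in $R\triangle A$ with probability at most $q$. The *gain* of an element in a sequence $S$ is its marginal value over its predecessors. We write $S^+$ for the elements of non-negative gain and $S_j$ for the first $\min\{j,|S|\}$ elements. Appendix A defines the model, and Appendix B proves three elementary facts, (F1)–(F3).

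## 2 Low-Adaptive Procedures

We use one procedure in each round. The first builds a set $P$ whose value pays for the discarded part of the optimum. The second extends $P$, with a guarantee that credits $f(P)$ at the same rate as the best extension.

### 2.1 Low-Adaptive Filter (LAF)

LAF is an instance of adaptive sequencing [3, 8], close to the procedures LAT and LAG of [10]. Dropping the elements of negative gain afterwards follows [9]. Besides a sequence, LAF records *checkpoints* $(T,\tau)$. An element $e$ *passes* a checkpoint if $\Delta(e\mid T)>\tau$.

> **Algorithm 1** LAF$(G,\Gamma)$
>
> 1. Let $I=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ and $\tau_i=\tau_i(\Gamma)=(1-\varepsilon)^i\Gamma/(\varepsilon k)$. Let $S$ be empty.
> 2. For $i=0,\dots,I$:
>    - While $V=\{e\in G:\Delta(e\mid S)>\tau_i\}$ is nonempty:
>      - Order $V$ uniformly at random as $v_1,v_2,\dots$.
>      - For $r\le k-|S|$, call $v_r$ *good* if $\Delta(v_r\mid S\cup\{v_1,\dots,v_{r-1}\})>\tau_i$.
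>      - Append to $S$ the longest prefix, of length at most $k-|S|$, in which at least a $1-\varepsilon$ fraction of every initial segment is good.
>      - If $|S|=k$, go to step 3.
>    - Record the checkpoint $(S,\tau_i)$.
> 3. Return $S$ and the checkpoints.

**Lemma 1.** LAF queries only sets of size at most $k$. With high probability, it uses $O_\varepsilon(\log n)$ adaptive rounds of $O(|G|)$ queries each. If $\Gamma\ge\mathrm{OPT}$ and $2\varepsilon k\le j\le k$, then some checkpoint $(T,\tau)$ satisfies
$$T\subseteq S_j\qquad\text{and}\qquad j\tau\le f(S_j^+)+O(\varepsilon)\Gamma .$$

*Proof.* The bound on query size is immediate, and each iteration of the while loop takes two adaptive rounds.

Consider one iteration. Let $r^*$ be the first $r$ such that at least $\varepsilon|V|/2$ elements of $V$ have marginal value at most $\tau_i$ over $S\cup\{v_1,\dots,v_r\}$. Elements already drawn are included in this count. Each draw up to $r^*$ fails to be good with conditional probability at most $\varepsilon/2$. These failures are therefore dominated by independent Bernoulli$(\varepsilon/2)$ variables.

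The running averages of those variables form a reverse martingale. By the maximal inequality, with probability at least $1/2$ none of the averages exceeds $\varepsilon$. In that case the procedure ends or $V$ shrinks by a factor $1-\varepsilon/2$. Since $V$ never grows within a stage, each stage has $O(\varepsilon^{-1}\log n)$ iterations with high probability.

For the last claim, suppose first that $|S|<j$. Then all stages were completed, and the last checkpoint has $j\tau_I\le\varepsilon\Gamma$.

Otherwise, let the $j$-th element be appended in stage $i$. By (F3),
$$\Gamma\ge f(S_j^+)\ge(1-\varepsilon)j\tau_i .$$
Since $j\tau_0\ge2\Gamma$, we have $i\ge1$. The checkpoint of stage $i-1$ has $T\subseteq S_j$ and $j\tau_{i-1}\le(1-\varepsilon)^{-2}f(S_j^+)$. ∎

### 2.2 A Double Greedy Inequality

Without a constraint, the double greedy algorithm [7] has value at least $\frac49(f(O)+f(\emptyset))$; see [16] and [6, Eq. (1)]. Aggarwal and Lu [2] obtained the ratio $4/9$ under down-closed constraints. We claim no novelty for this constant in the centralized setting. We prove the following form because we need both the value of the empty set and a test that takes one adaptive round.

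Let $g$ be non-negative and submodular on a set $Z$, and let $p\in[0,1]^Z$. The procedure Test$(g,Z,p)$ orders $Z$ by nondecreasing $p_e(1-p_e)$. It draws $X\subseteq Z$ by including each $e$ independently with probability $x_e=p_e/(1+p_e)$. It returns $X$ and the vector
$$V_e=\frac{\Delta_g(e\mid X_{<e})+p_e\,\Delta_g(e\mid X_{<e}\cup Z_{>e})}{1+p_e},$$
where the subscripts select the elements before or after $e$.

**Lemma 2.** For every $O\subseteq Z$,
$$\tfrac94\,\mathbb E g(X)+\mathbb E\langle V,\mathbf 1_O-p\rangle\ \ge\ g(O)+g(\emptyset).$$

*Proof.* Let $F$ be the multilinear extension of $g$. Let $l^i,o^i,u^i$ agree with $x$ on the first $i$ coordinates, and with $\mathbf 0,\mathbf 1_O,\mathbf 1$ respectively on the rest. All three sequences end at $x$.

Let $e$ be the $i$-th element. Put $a=\partial_eF(l^{i-1})$ and $c=\partial_eF(u^{i-1})$, so that $\mathbb EV_e=(1-x_e)a+x_ec$. Submodularity gives $c\le\partial_eF(o^{i-1})\le a$. Write $o_e=\mathbf 1_O(e)$ and $\beta_i=p_e(1-p_e)$. Using $x_e=p_e(1-x_e)$,
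$$
\begin{aligned}
F(o^{i-1})-F(o^i)&\le o_e(1-x_e)a-(1-o_e)x_ec\\
&=x_ea-\beta_i(1-x_e)c+(o_e-p_e)\mathbb EV_e\\
&=[F(l^i)-F(l^{i-1})]+\beta_i[F(u^i)-F(u^{i-1})]+(o_e-p_e)\mathbb EV_e .
\end{aligned}
$$
The $\beta_i$ are nondecreasing and lie in $[0,1/4]$, and $F\ge0$. Summation by parts therefore bounds the sum of the middle terms by $F(x)/4$. Summing over $i$ gives
$$g(O)-F(x)\le F(x)-g(\emptyset)+\tfrac14F(x)+\mathbb E\langle V,\mathbf 1_O-p\rangle .$$
Since $F(x)=\mathbb Eg(X)$, the lemma follows. ∎

### 2.3 Low-Adaptive Double Greedy (LAD)

**Description.** LAD uses multiplicative updates [18] to make the linear term in Lemma 2 small on average. To finish in $O(\log n)$ steps, it needs a fixed scale $\mu_e$ for each coordinate of $V$. Steps 1–2 control large positive marginals by committing to a small random set. Step 4(b) removes elements with large negative marginals.

> **Algorithm 2** LAD$(h,U,b,\Gamma)$
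>
> 1. Let $\tau=\Gamma/(\varepsilon^2b)$, $r=\lceil\log_2n\rceil$ and $B=\emptyset$. For $t=0,\dots,r$, compute $A_t=\{e\in U:\Delta_h(e\mid B)>\tau\}$ and add each element of $A_t$ to $B$ independently with probability $q_t=\varepsilon2^{t-r}$.
> 2. For $e\in U'=U\setminus B$, let $\mu_e=\max\{\tau,\Delta_h(e\mid B)\}$. If $|B|>\varepsilon b$ or $\sum_{\mu_e>\tau}\mu_e>\Gamma/\varepsilon^2$, return $\emptyset$.
> 3. Let $g=h(B\cup\cdot)$ and $b'=b-|B|$. Set $p_e=1/n$ for $e\in U'$.
> 4. Repeat $M=\lceil\varepsilon^{-12}(1+\ln n)\rceil$ times:
>    - (a) Fix an order on $L=\{e:p_e\le\varepsilon\}$. Draw $R\subseteq L$ with independent probabilities $p_e$. Set $V_e=\Delta_g(e\mid R_{<e})_+$ on $L$, and let $g_R=g(R^+\cup\cdot)$.
>    - (b) Let $D=U'\setminus L$. Draw $Z\subseteq D$ with independent probabilities $1-\varepsilon$. Let $K=\{e\in Z:\Delta_{g_R}(e\mid Z\setminus\{e\})<-\varepsilon^{-3}\mu_e\}$.
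>    - (c) Run Test$(g_R,Z\setminus K,p)$ to obtain $X$ and the values $V_e$ on $Z\setminus K$. Set $V_e=0$ on the rest of $D$.
>    - (d) Record the candidate $R^+\cup X$. If it has more than $b'$ elements, record a uniformly random $b'$-subset instead.
>    - (e) Set $p_e\leftarrow\min\{1,\ p_e\exp((\varepsilon^9V_e-\theta)/\mu_e)\}$, with the least $\theta\ge0$ that gives $\sum_ep_e\le b'$.
> 5. Return the union of $B$ and the best candidate.

**Theorem 1.** Let $h$ be non-negative and submodular on $U$, with $|U|\le n$. LAD returns a set of size at most $b$ in $O_\varepsilon(\log n)$ adaptive rounds of $O(|U|+1)$ queries each. Suppose that $b\ge\varepsilon^{-2}$ and that $h\le\Gamma$ on all sets of size at most $b$. Then for every $O\subseteq U$ with $|O|\le b$,
$$\mathbb E\,h(\mathrm{LAD})\ \ge\ \tfrac49\big(h(O)+h(\emptyset)\big)-O(\varepsilon)\Gamma .$$

The proof is in Appendix C.

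## 3 A Two-Round Algorithm

**Motivation.** In the analysis of T-DASH, an optimal element can be rejected on its own machine although the reference machine would have accepted it. This costs a factor $3/4$. Replicating elements avoids the loss [5, 15]. Can it be avoided without replication?

### 3.1 Filter and Double Greedy (FilterDG)

**Description.** Each machine splits its own data into groups and tests every local element against every group. Each element thus receives many exchangeable tests while being stored only once. Filtering against a sample comes from [13, 14], and guessing OPT in parallel follows T-DASH.

> **Algorithm 3** FilterDG
>
> 1. Assign each element independently to a uniformly random machine, and to a uniformly random one of $1/\varepsilon$ groups on that machine. Let $G_0$ be the first group of machine 1.
> 2. *On each machine, for each group $G$ in parallel:* let $v=\max\{0,\max_{e\in G}\Delta(e\mid\emptyset)\}$ and record the checkpoint $(\emptyset,v)$. Run LAF$(G,\Gamma)$ in parallel for all powers of two $\Gamma$ with $\Gamma\ge v>\tau_I(\Gamma)$.
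> 3. Each machine sends every local element that passes a checkpoint recorded on that machine, and a local element of largest singleton value. Machine 1 also sends the sequences $S^\Gamma$ computed for $G_0$.
> 4. *On the primary machine:* let $U$ be the set of received elements, and let $v^*=\max\{f(\emptyset),\max_{e\in U}f(\{e\})\}$. If $v^*=0$, return $\emptyset$.
> 5. In parallel, for all powers of two $\Gamma\in[v^*,2kv^*]$ and all $j\in J=\{\lceil i\varepsilon k\rceil:i=2,\dots,1/\varepsilon-2\}$:
>    - Let $P=(S_j^\Gamma)^+$, taking $S^\Gamma$ to be empty if it was not computed.
>    - Form the candidate $P\cup\mathrm{LAD}(f(P\cup\cdot),\,U\setminus P,\,k-j,\,\Gamma)$.
> 6. Return the best candidate.

**Theorem 2.** Let $k\ge\varepsilon^{-3}$. FilterDG returns a feasible set of expected value at least $(4/9-O(\varepsilon))\mathrm{OPT}$ in two MR rounds. Its first-round queries have size at most $k$. With high probability:

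- it uses $O_\varepsilon(\log n)$ adaptive rounds and $O_\varepsilon(n\log^2n)$ queries;
- each first-round machine holds $O(n/\ell+\log n)$ elements and sends $O_\varepsilon(k\log^2n)$ elements.

Returning $\emptyset$ when a resource bound is exceeded makes these bounds hold always, at a cost of at most $\mathrm{OPT}/n$.

**Overview of Proof.** Suppose the reference group $G_0$ rejects $d$ optimal elements. A prefix $P$ of length about $d$ fits in the space they leave, and its value is at least their total marginal value. Almost all the other optimal elements reach the primary machine; call them $O_{\rm in}$. Then $f(P\cup O_{\rm in})+f(P)$ is nearly OPT, and Theorem 1 recovers $4/9$ of this sum.

*Proof.* **Resources.** Each group runs $O(\log(k/\varepsilon))$ copies of LAF. The primary machine runs $O_\varepsilon(\log k)$ copies of LAD. Lemma 1 and Theorem 1 give the adaptivity and query bounds, and a Chernoff bound gives the machine loads.

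For the message size we use the union bound of Kumar et al. [13]. Condition on the data of one machine. Each of its groups contains each local element independently with probability $\varepsilon$. All possible thresholds lie in a fixed set of polynomial size, so there are $n^{O(k)}$ possible checkpoints.

If $w$ local elements pass a given checkpoint, a given group misses them all with probability at most $e^{-\varepsilon w}$. No element of a group passes a checkpoint recorded by that group. Hence, with high probability, only $O(\varepsilon^{-1}k\log n)$ local elements pass each recorded checkpoint. A machine records $O_\varepsilon(\log n)$ checkpoints, which gives the bound.

**The correct guess.** Let $O$ be optimal and assume $\mathrm{OPT}>0$. Fix the power of two $\Gamma\in[\mathrm{OPT},2\,\mathrm{OPT})$. Since $v^*\le\mathrm{OPT}\le kv^*$, the primary machine tries this guess.

Say that $e$ *passes $G$* if it passes a checkpoint of LAF$(G,\Gamma)$. If that run was omitted, then $\tau_I(\Gamma)\ge v$. It would have returned the empty sequence, and every element passing it also passes $(\emptyset,v)$. In either case, an element that passes a group of its own machine is sent.

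Write $S=S^\Gamma$. Let $O_{\rm out}$ be the elements of $O$ that do not pass $G_0$. Let $O_{\rm in}$ be those that pass $G_0$ and are sent.

Each $o\in O$ belongs to neither set with probability at most $\varepsilon$. To see this, condition on the group containing $o$. If $o$ is on machine 1, the event is impossible. Otherwise, $G_0$ and the other $1/\varepsilon-1$ groups on the machine of $o$ are exchangeable. The event requires $G_0$ to be the only one of these $1/\varepsilon$ groups that $o$ passes, and this has probability at most $\varepsilon$.

**The correct prefix.** Let $d=|O_{\rm out}|$. Choose $j\in J$ with $|j-d|\le3\varepsilon k$, such that $j\le d$ if $d\ge k/2$ and $j\ge d$ otherwise. Then $d\le(1+O(\varepsilon))j$.

If $|O_{\rm in}|>k-j$, replace $O_{\rm in}$ by a uniformly random subset of size $k-j$. This happens only when $d<k/2$, and it drops each element with probability at most $(j-d)/(k-d)\le6\varepsilon$.

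Let $P=S_j^+$, and let $(T,\tau)$ be the checkpoint from Lemma 1. No element of $O_{\rm out}$ passes it, and $T\subseteq S_j$. By (F3) and submodularity,
$$f(P\cup O_{\rm in})\ge f(S_j\cup O_{\rm in})\ge f(S_j\cup O_{\rm in}\cup O_{\rm out})-d\tau .$$
Lemma 1 and $f(P)\le\Gamma$ give $d\tau\le f(P)+O(\varepsilon)\Gamma$.

Each element lies in $G_0$, which contains $S$, with probability at most $\varepsilon$. Therefore $S_j\cup O_{\rm in}\cup O_{\rm out}$ is $7\varepsilon$-close to $O$, and (F1) gives
$$\mathbb E\big[f(P\cup O_{\rm in})+f(P)\big]\ge(1-O(\varepsilon))\mathrm{OPT}.\tag{1}$$

Finally, $k-j\ge\varepsilon k\ge\varepsilon^{-2}$, and $f(P\cup\cdot)\le\Gamma$ on sets of size at most $k-j$. Condition on the first round and on $O_{\rm in}$, and apply Theorem 1 to the set $O_{\rm in}\setminus P$. Taking expectations and using (1) completes the proof. ∎

## 4 Limits of Two Rounds

**Motivation.** The sequential ratio is already above $4/9$. Could a better algorithm on the primary machine carry that improvement into two rounds?

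**Theorem 3.** Fix $c$ and $\gamma>0$, and let $n$ be sufficiently large. Suppose that
$$\log^3n\le k\le\Psi\qquad\text{and}\qquad\ell\Psi^2\le n^2/\log^3n .$$
For every two-round algorithm in the model of Appendix A that makes at most $n^c$ queries, there is a non-negative submodular function on which its expected ratio is at most

- **(a)** $4/9+\gamma$, if all its first-round queries have size at most $4k$;
- **(b)** $1352/2997+\gamma$, with no restriction on query size. Here $1352/2997<0.4512$.

For $\ell\ge\log^4n$ and $\log^3n\le k\le n/(\ell\log n)^2$, FilterDG needs only $\Psi=O_\varepsilon(n/\ell)$ and satisfies the hypotheses of (a). Theorems 2 and 3(a) therefore match throughout this range.

**Overview of Proof.** The idealized instance for (a) is
$$\tfrac23\big(y(1-z)+z(1-y)\big)+\tfrac13\,s(1-y)(1-z)+\tfrac13\,t(1-yz),\qquad s\le4 .$$
The variables $y,z$ describe a few special elements, $s$ describes plentiful ordinary elements, and $t$ describes a hidden part of the optimum. The point $y=t=1$, $z=s=0$ has value 1.

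A machine without special elements cannot distinguish hidden elements from ordinary ones, so almost no hidden elements reach the primary machine. The primary machine cannot distinguish the two kinds of special elements. It is left with $t\approx0$ and $y\approx z$, where the value is at most $4/9$.

The smoothing that hides $y-z$ follows Feige, Mirrokni and Vondrák [11]. Combining such a cut with plentiful elements follows [17, 12]. The new ingredient is that the hidden elements imitate the ordinary ones only when no special element is present.

### 4.1 The Hard Instances

Fix a small $\delta>0$ and let $r=\lceil\log^2n\rceil$. Partition $\mathcal N$ uniformly at random into *special* sets $Y,Z$ of size $r$ each, a *hidden* set $H$ of size $k-r$, and the remaining set $C$. For $X\subseteq\mathcal N$, put
$$y=\frac{|X\cap Y|}{r},\quad z=\frac{|X\cap Z|}{r},\quad s=\frac{|X\cap C|}{k},\quad t=\frac{|X\cap H|}{k}.$$
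Define $Q=\frac14\big((y+z)^2-(|y-z|-\delta)_+^2\big)$ and
$$f(X)=h_0(s,t)\,(1-y-z+Q)+h_1(s,t)\,(y+z-2Q).\tag{2}$$

For part (a), take
$$h_0=\tfrac13\big(\min\{s,4\}+t\big),\qquad h_1=\tfrac13(2+t).$$

For part (b), let
$$\varphi(s)=\begin{cases}(12-s)/37,&s\le11,\\ e^{11-s}/37,&s\ge11,\end{cases}\qquad u(s)=\int_0^s\varphi,$$
and take
$$h_0=u(s+\min\{t,\delta\})+(t-\delta)_+\,\varphi(s+\delta),\qquad h_1=1-(1-t)\,\varphi(s+\delta).$$

**Lemma 3.** In both cases, $h_0$ and $h_1$ are nondecreasing, $f$ is submodular, and $0\le f\le2$.

The proof is in Appendix D.

### 4.2 Proof of Theorem 3

The set $Y\cup H$ is feasible. On it, $Q\le\delta/2$, $s=0$ and $t=1-o(1)$. Hence $\mathrm{OPT}\ge1-\delta-o(1)$.

Fix the random bits of the algorithm, including the initial placement. We show that, with probability $1-o(1)$ over the partition, the output has $t\le\delta$ and $|y-z|\le\delta$.

**The output has few hidden elements.** Call a first-round machine *informed* if it holds a special element. Let $E$ be the union of the data on informed machines. A machine is informed with probability at most $2r\Psi/n$, so
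$$\mathbb E|E|\le2r\ell\Psi^2/n=o(n).$$
Given $Y$ and $Z$, the set $H$ is uniform among the remaining elements. Thus $\mathbb E|H\cap E|=o(k)$.

The hypotheses give $\Psi=o(n)$ and $\ell\le n^2$. By Hoeffding's inequality for sampling without replacement, the probability that some first-round machine holds more than $\delta k$ hidden elements is at most $\ell e^{-\Omega(\delta^2k)}=o(1)$. Outside this event, every query $X$ by an uninformed machine has an answer depending only on $|X|$. The answer is $|X|/(3k)$ in (a), because $|X|\le4k$. It is $u(|X|/k)$ in (b).

Consider a reference execution in which uninformed machines always receive these answers. It agrees with the real execution with probability $1-o(1)$. Condition on $Y$, $Z$ and $H\cap E$. This determines the whole first round of the reference execution, and hence the set $\Pi$ held by the primary machine.

Under this conditioning, $H\setminus E$ is a uniformly random subset of $\mathcal N\setminus(E\cup Y\cup Z)$ of the required size. If $|E|\le n/2$, which has probability $1-o(1)$, its expected intersection with $\Pi$ is $O(k\Psi/n)=o(k)$. Markov's inequality now gives $|\Pi\cap H|\le\delta k$ with probability $1-o(1)$. The output is a subset of $\Pi$, so it has $t\le\delta$.

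**The output is balanced.** Condition instead on $H$ and $Y\cup Z$. Run the algorithm with $Q$ replaced by $(y+z)^2/4$. This execution does not depend on the split into $Y$ and $Z$. Each of its queries, and its output, therefore has $|y-z|>\delta$ with probability at most $2e^{-\Omega(\delta^2r)}=n^{-\omega(1)}$.

By a union bound, with probability $1-o(1)$ all these sets have $|y-z|\le\delta$. The replacement changes no answer on such sets, so the execution is then the real one.

**The value.** When both events hold, put $x=(y+z)/2$. A feasible output has $s\le1$, and $h_0,h_1$ are nondecreasing. By (2), its value is at most
$$h_0(1,\delta)(1-x)^2+2h_1(1,\delta)\,x(1-x)\ \le\ \frac{h_1(1,\delta)^2}{2h_1(1,\delta)-h_0(1,\delta)} .$$
As $\delta\to0$, the pair $(h_0(1,\delta),h_1(1,\delta))$ tends to $(1/3,\,2/3)$ in (a) and to $(23/74,\,26/37)$ in (b). The bound tends to $4/9$ and $1352/2997$ respectively.

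Since $f\le2$, the failure events add $o(1)$ to the expectation. Choose $\delta$ small in terms of $\gamma$ and average over the random bits. Some partition then gives the stated ratio. ∎

## 5 Conclusion

For $k$ above a constant, two MR rounds suffice for ratio $4/9-\varepsilon$ without monotonicity, duplication or long chains of adaptive queries. In the regime of Theorem 3, this ratio is optimal when first-round queries have size at most $4k$. With unrestricted query size we do not determine the optimum exactly: it lies between $4/9$ and $0.4512$. The dependence of our algorithm on $1/\varepsilon$ is a polynomial of high degree, and we have not evaluated it empirically.

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

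[3] E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC, 2019.

[4] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML, 2015.

[5] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. A new framework for distributed submodular maximization. FOCS, 2016.

[6] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. arXiv:2311.01129, 2023.

[7] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.

[8] Y. Chen, T. Dey, and A. Kuhnle. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. NeurIPS, 2021.

[9] Y. Chen and A. Kuhnle. Practical and parallelizable algorithms for non-monotone submodular maximization with size constraint. JAIR, 2024.

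[10] T. Dey, Y. Chen, and A. Kuhnle. DASH: Distributed adaptive sequencing heuristic for submodular maximization. arXiv:2206.09563, 2022.

[11] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.

[12] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[13] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. ACM Trans. Parallel Comput., 2015.

[14] P. Liu and J. Vondrák. Submodular optimization in the MapReduce model. SOSA, 2019.

[15] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC, 2015.

[16] L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. NeurIPS, 2022.

[17] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. SODA, 2011.

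[18] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A MapReduce Model

There are $\ell$ machines, each holding at most $\Psi$ elements. The initial placement may be randomized and may replicate elements, but it does not depend on $f$.

In the first round, each machine queries $f$ on subsets of its own elements and then sends a message to the primary machine. In the second round, the primary machine holds at most $\Psi$ elements, counting any it kept. It queries $f$ on subsets of these elements and outputs one such subset of size at most $k$.

The lower bounds allow shared randomness, unlimited computation between queries, and unlimited information in messages beyond the elements themselves. Adaptivity is the number of sequential batches of queries. Arithmetic on oracle values is exact.

## B Elementary Facts

Let $f$ be non-negative and submodular.

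**(F1)** *If $R$ is $q$-close to $A$, then $\mathbb Ef(R)\ge(1-2q)f(A)$.*

The Lovász extension is convex, so
$$\mathbb Ef(R)\ge\int_0^1f(\{e:\Pr[e\in R]\ge\lambda\})\,d\lambda .$$
For $q<\lambda<1-q$, the set in the integrand is $A$.

**(F2)** *If $|X|\ge b$ and $X'$ is a uniformly random $b$-subset of $X$, then $\mathbb Ef(X')\ge(b/|X|)f(X)$.*

By submodularity, the expected value of a uniformly random $i$-subset is concave in $i$. It is non-negative at $i=0$.

**(F3)** *For a sequence $S$, every subset has value at least $f(\emptyset)$ plus the sum of its gains. Moreover, $f(S^+\cup X)\ge f(S\cup X)$ for every set $X$.*

The first claim is submodularity. For the second, delete the elements of negative gain outside $X$, from last to first. Each is deleted while all its predecessors are present, so each deletion increases the value.

## C Analysis of LAD

We prove Theorem 1. Feasibility and the resource bounds follow directly from Algorithm 2.

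**Steps 1–2 succeed with probability at least $1-4\varepsilon$.** Within each sampling step, reveal the choices in a fixed order, so that $B$ becomes a sequence. Call an inserted element *valuable* if its gain exceeds $\tau$.

By (F3), any $b$ valuable elements would have value above $b\tau>\Gamma$. So there are fewer than $b$ of them. Their gains therefore sum to at most $\Gamma$, and their number is at most $\Gamma/\tau=\varepsilon^2b$.

Let $\omega_e$ be the marginal value of $e$ just before its turn in step $t$. If $\omega_e>\tau$, then $e\in A_t$, and $e$ becomes valuable with conditional probability $q_t$. Also, $e\in A_{t+1}$ implies $\omega_e>\tau$. Hence $q_t\mathbb E|A_{t+1}|$ is at most the expected number of valuable elements inserted in step $t$. Since $q_{t+1}=2q_t$,
$$\mathbb E|B|=\sum_tq_t\,\mathbb E|A_t|\le\varepsilon+2\varepsilon^2b\le3\varepsilon^2b .$$
In the last step, $q_r=\varepsilon$, and $\mu_e>\tau$ implies $\omega_e\ge\mu_e$. The same comparison, weighted by gains, gives
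$$\varepsilon\,\mathbb E\sum_{\mu_e>\tau}\mu_e\le\Gamma .$$
Markov's inequality bounds the failure probability by $3\varepsilon+\varepsilon$.

Now condition on a successful $B$. Then $g\le\Gamma$ on sets of size at most $b'$, and every marginal value of $e$ under $g$ is at most $\mu_e$. Let $\mathcal P=\{p\in[0,1]^{U'}:\sum_ep_e\le b'\}$. Every $p\in\mathcal P$ satisfies
$$\langle\mu,p\rangle\le W:=2\Gamma/\varepsilon^2 .$$
Fix $O'\subseteq U'$ with $|O'|\le b'$.

**One iteration.** Condition on the current $p$, and let $X'$ be the recorded candidate. We claim that
$$\tfrac94\,\mathbb Eg(X')+\mathbb E\langle V,\mathbf 1_{O'}-p\rangle\ge g(O')+g(\emptyset)-O(\varepsilon)\Gamma.\tag{3}$$

Put $O''=O'\cap(Z\setminus K)$. Apply Lemma 2 given $R$ and $Z$, and then average:
$$\tfrac94\,\mathbb Eg(R^+\cup X)+\mathbb E\sum_{e\in D}V_e(\mathbf 1_{O'}(e)-p_e)\ge\mathbb Eg(R^+\cup O'')+\mathbb Eg(R^+).\tag{4}$$

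For $e\in L$, the value $V_e$ is independent of whether $e\in R$. By (F3),
$$\mathbb Eg(R^+)\ge g(\emptyset)+\sum_{e\in L}p_e\,\mathbb EV_e.\tag{5}$$

By (F3) and submodularity,
$$g(R^+\cup O'')\ge g(R\cup O'')\ge g\big(R\cup(O'\cap(L\cup Z))\big)-\sum_{e\in K}\mu_e-\sum_{e\in O'\cap L}V_e.\tag{6}$$
The set on the right is $\varepsilon$-close to $O'$. By (F1), its expected value is at least $(1-2\varepsilon)g(O')$.

We next bound the contribution of $K$. Adding to $Z$ all elements of $D$ with negative marginal value leaves $g_R$ non-negative, so
$$\sum_{e\in D\setminus Z}\Delta_{g_R}(e\mid Z)_-\le g_R(Z).$$
Each $e\in D$ is absent from $Z$ with probability $\varepsilon$, independently of $R$ and $Z\setminus\{e\}$. Therefore
$$\mathbb E\sum_{e\in K}\mu_e\le\varepsilon^3\,\mathbb E\sum_{e\in D}\Delta_{g_R}(e\mid Z\setminus\{e\})_-\le\varepsilon^2\,\mathbb Eg_R(Z)\le2\varepsilon\Gamma.\tag{7}$$
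For the last step, (F2) gives $g_R(Z)\le\Gamma(1+(|R|+|D|)/b')$, and we have $\mathbb E|R|\le b'$ and $|D|\le b'/\varepsilon$.

It remains to account for step 4(d). The size $|R^+\cup X|$ is stochastically dominated by a sum of independent Bernoulli$(p_e)$ variables, whose mean and variance are at most $b'$. Thus $\mathbb E(|R^+\cup X|-b')_+\le\sqrt{b'}$. By (F2), subsampling loses at most $\Gamma/\sqrt{b'}=O(\varepsilon)\Gamma$ in expectation. Together with (4)–(7), this proves (3).

**The linear terms are small on average.** We have $|V_e|\le\varepsilon^{-3}\mu_e$ for every $e$. On $Z\setminus K$, this holds because $V_e$ is a convex combination of marginal values over subsets of $Z\setminus\{e\}$. Elsewhere it is immediate.

Let $\eta=\varepsilon^9$ and $o=\mathbf 1_{O'}$, and define
$$\Phi(p)=\sum_e\mu_e\big(o_e\ln(o_e/p_e)-o_e+p_e\big)\ge0 .$$
This is the Bregman divergence between $o$ and $p$ for the function $\sum_e\mu_e(p_e\ln p_e-p_e)$. Initially, $\Phi\le W(1+\ln n)$.

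Step 4(e) is the Bregman projection onto $\mathcal P$ of the vector $\tilde p_e=p_e\exp(\eta V_e/\mu_e)$. Such a projection does not increase the divergence from a point of $\mathcal P$ [18, Chapter 11]. Since $e^x-1\le x+x^2$ for $|x|\le1$,
$$\Phi(p^{\rm new})-\Phi(p)\le\Phi(\tilde p)-\Phi(p)\le-\eta\langle V,o-p\rangle+\eta^2\varepsilon^{-6}W .$$
On every execution, the average of $\langle V,o-p\rangle$ over the $M$ iterations is therefore at most
$$\frac{W(1+\ln n)}{\eta M}+\eta\varepsilon^{-6}W\le4\varepsilon\Gamma .$$
Averaging (3) shows that, given a successful $B$, the expected output value is at least
$$\tfrac49\big(h(B\cup O')+h(B)\big)-O(\varepsilon)\Gamma.\tag{8}$$

**Removing the conditioning.** On success, take $O'=O\setminus B$, or a uniformly random $b'$-subset of it if it is too large. This drops each element with probability at most $\varepsilon$. On failure, set $B=\emptyset$ and $O'=O$ for the analysis.

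Since $\sum_tq_t\le2\varepsilon$, the set $B\cup O'$ is $2\varepsilon$-close to $O$, and $B$ is $2\varepsilon$-close to $\emptyset$. By (F1),
$$\mathbb E[h(B\cup O')+h(B)]\ge h(O)+h(\emptyset)-O(\varepsilon)\Gamma .$$
Failure contributes at most $8\varepsilon\Gamma$ to the left side. Combining this with (8) proves Theorem 1. ∎

## D Analysis of the Hard Instances

We prove Lemma 3. At a breakpoint, derivatives are taken from the right. Both pairs $(h_0,h_1)$ have the following properties for $s\ge0$ and $0\le t\le1$:

1. Their first partial derivatives are nonincreasing in both variables.
2. $0\le\partial h_1\le\partial h_0$ for $\partial\in\{\partial_s,\partial_t\}$.
3. $0\le h_0\le2h_1\le2$.

For (a), these are immediate.

For (b), the function $\varphi$ is positive, decreasing, convex and continuously differentiable. It satisfies $\varphi+\varphi'\ge0$, and $\varphi'+\varphi''\le0$ on each piece. With $\sigma=s+\delta$,
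$$
\begin{aligned}
\partial_th_0&=\varphi(s+\min\{t,\delta\}),&\partial_sh_0&=\varphi(s+\min\{t,\delta\})+(t-\delta)_+\varphi'(\sigma),\\
\partial_th_1&=\varphi(\sigma),&\partial_sh_1&=-(1-t)\varphi'(\sigma).
\end{aligned}
$$
Property 1 follows from these formulas. Property 2 follows as well, because $\partial_sh_0-\partial_sh_1\ge\varphi(\sigma)+\varphi'(\sigma)\ge0$.

For Property 3, the function $u+\varphi$ is nondecreasing and equals $145/74<2$ for $s\ge11$. Moreover,
$$2(1-\varphi)-u=\begin{cases}(s-10)^2/74,&s\le11,\\ 3/74-\varphi,&s\ge11,\end{cases}$$
which is non-negative. Evaluating $u$ and $\varphi$ at $\sigma$ gives
$$h_0\le(1-t)u+t(u+\varphi)\le2(1-t)(1-\varphi)+2t=2h_1 .$$

Now consider $Q$. Its derivative
$$Q_y=\tfrac12\big(y+z-\operatorname{sign}(y-z)(|y-z|-\delta)_+\big)$$
is nondecreasing in both variables. It therefore lies between $Q_y(0,0)=0$ and $Q_y(1,1)=1$. The same holds for $Q_z$.

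Thus $1-y-z+Q$ is nonincreasing and vanishes at $(1,1)$, so it is non-negative. Also $y+z-2Q\ge0$, because $Q\le(y+z)^2/4$. These two coefficients sum to $1-Q\le1$, which gives $0\le f\le2$.

Finally, view (2) as a function of $(y,z,s,t)$.

- Its $s$- and $t$-derivatives are nonincreasing in $s$ and $t$, by Property 1.
- Its $y$-derivative is $h_1-h_0-(2h_1-h_0)Q_y$. This is nonincreasing in $y$ and $z$, by Property 3.
- For $\partial\in\{\partial_s,\partial_t\}$, its mixed derivative with $y$ is $-(\partial h_0-\partial h_1)(1-Q_y)-Q_y\,\partial h_1$. This is non-positive, by Property 2.

The same statements hold with $y$ and $z$ exchanged. Every partial derivative is therefore nonincreasing in every variable. The marginal value of an element is the integral of one partial derivative over an interval of fixed length, so $f$ is submodular. ∎
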